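# A short proof of asymptotic normality for multinomial logistic regression with mixing multivariate point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessellund, Xu, Guan and Waagepetersen showed that the multinomial conditional composite likelihood estimator for a multivariate point process on $\mathbb R^d$ is asymptotically normal as the observation window grows. They assume bounded covariates and intensities, integrable cross correlations, non-degenerate sensitivity and covariance matrices, $\alpha$-mixing at rate $s^{-d-\epsilon}$, and bounded normalized joint intensities up to an integer order $m>2d/\epsilon+2$. We give a short proof under the same assumptions, without invoking a central limit theorem or a general theorem on estimating equations. Concavity linearizes the estimator, and a single inequality of Stein type gives normality of the score. The argument needs no truncation, no blocking and no covariance sums over four locations. It covers every increasing sequence of bounded Borel windows whose volumes diverge.

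**Keywords:** $\alpha$-mixing, central limit theorem, composite likelihood, multinomial logistic regression, multivariate point process, Stein's method.

## 1 Introduction

When several types of events share an unknown background intensity, covariate effects can be estimated by regressing the type of each event on its location. Diggle and Rowlingson (1994) used this idea for two types. Hessellund et al. (2019) extended it to any number of types, allowing dependence within and between types. Their main result, Theorem 2, states that the estimator is asymptotically normal under mixing, boundedness and non-degeneracy conditions, which we recall in Section 4.

A proof has to deal with three difficulties: (1) the estimating equation must be solved and linearized; (2) the score is a non-stationary sum with polynomial mixing, for which as few as three moments may be assumed; (3) nothing is assumed about the shape of the windows. The original proof handles the first by checking the hypotheses of a theorem of Waagepetersen and Guan (2009). For the second it cuts the window into unit cubes and applies the central limit theorem of Biscio and Waagepetersen (2019).

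The latter theorem descends from Bolthausen (1982). In Bolthausen's scheme one truncates the summands, chooses a neighbourhood radius that grows at a suitable rate, and compares the variance with a localized variance. One then controls a random double sum through covariances among four sites. Jalilian et al. (2023) give a recent version of this calculation. The third difficulty arises because such theorems compare the variance with the number of cubes meeting the window, as in condition (A5-1) of Jalilian et al. (2023). That number can be of larger order than the volume.

In this paper we prove the theorem directly. For the first difficulty, a concave function whose gradient points inwards on a small sphere has a maximum inside it. For the second, we bound $\mathrm E[TG(T)]$, where $T$ is a component of the score and $G$ is a smooth function with $\mathrm EG'(T)=0$. The bound consists of three short estimates, and the radius in it stays fixed as the window grows. One choice of $G$ then gives the differential equation of the Gaussian characteristic function. The variance enters through the linear part of $G$, so it never has to be localized. For the third difficulty we merge sparsely occupied cubes. Apart from Campbell's formula and textbook facts on weak convergence, the only outside result used is Davydov's covariance inequality.

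Our approach builds on known ideas. The differential equation comes from Stein (1972) and Tikhomirov (1980). Telescoping over successively more distant regions is a familiar device for mixing fields, see Dedecker (1998). The closest argument we know is that of Austern and Orbanz (2022), who apply Stein's method with a similar balance between a mixing tail and a local error. They require an invariant distribution and averages over Følner sets, neither of which is available here. The use of concavity is classical, see Hjort and Pollard (1993), and Biscio et al. (2018) discuss the Cramér–Wold device when covariance matrices do not converge. Our contribution is the reduction to one inequality with a short proof (Lemma 2), together with the partition (Lemma 1) that makes it valid for windows of any shape.

Section 2 fixes notation for point processes and mixing, and Section 3 describes the model. The theorems are stated in Section 4 and discussed in Section 5. The Appendix contains the complete proofs.

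## 2 Background on multivariate point processes

Let $X=(X_1,\dots,X_p)$ consist of disjoint, locally finite random subsets of $\mathbb R^d$ with intensity functions $\lambda_1^*,\dots,\lambda_p^*$. Write $X^{\mathrm{pl}}=\bigcup_iX_i$. For a Borel set $A$, let $|A|$ be its volume and $N(A)$ the number of points of $X^{\mathrm{pl}}$ in $A$.

For types $i_1,\dots,i_k$, with repetitions allowed, the normalized joint intensity $g_{i_1\cdots i_k}$ is characterized by Campbell's formula

$$
\mathrm E\sum^{\ne}_{u_1\in X_{i_1},\dots,u_k\in X_{i_k}}h(u_1,\dots,u_k)=\int h(u_1,\dots,u_k)\,g_{i_1\cdots i_k}(u_1,\dots,u_k)\prod_{l=1}^k\lambda^*_{i_l}(u_l)\,\mathrm du_l \tag{2.1}
$$

for measurable $h\ge0$, where the sum is over distinct points and $g_i\equiv1$. As in Hessellund et al. (2019), the cross pair correlation functions $g_{ij}(u,v)$ are assumed to depend only on $\|u-v\|$.

For $\sigma$-algebras $\mathcal F$ and $\mathcal G$, put

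$$
\alpha(\mathcal F,\mathcal G)=\sup\{|P(F\cap F')-P(F)P(F')|:F\in\mathcal F,\ F'\in\mathcal G\}.
$$

Let $\mathcal F_A$ be generated by the points in $A$ together with their types, and let $\operatorname{dist}$ denote distance in the maximum norm. The mixing coefficient of $X$ is

$$
\alpha^X_{2,\infty}(s)=\sup\{\alpha(\mathcal F_A,\mathcal F_B):A,B\text{ Borel},\ |A|\le2,\ \operatorname{dist}(A,B)\ge s\}.
$$

We write $\|\cdot\|_b$ for the $L^b$ norm. Davydov's inequality (Davydov, 1968; Doukhan, 1994, Section 1.2.2) states the following. If $U$ and $V$ are real and measurable with respect to $\mathcal F$ and $\mathcal G$ respectively, and $b,c\in(1,\infty]$ satisfy $1/b+1/c<1$, then

$$
|\mathrm{Cov}(U,V)|\le8\,\alpha(\mathcal F,\mathcal G)^{1-1/b-1/c}\,\|U\|_b\|V\|_c. \tag{2.2}
$$

For complex $V$ it holds with 16 in place of 8, by separating real and imaginary parts.

## 3 Semi-parametric multinomial logistic regression

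The model is $\lambda_i^*(u)=\lambda_0(u)\exp[\gamma_i^{*\mathsf T}z(u)]$, where $\lambda_0$ is unknown and $z(u)\in\mathbb R^q$ is a vector of covariates. The parameter of interest $\beta^*\in\mathbb R^{(p-1)q}$ has blocks $\gamma_i^*-\gamma_p^*$, $i<p$.

For $i<p$, let $x_i(u)\in\mathbb R^{(p-1)q}$ have $z(u)$ in block $i$ and zeros elsewhere, and let $x_p(u)=0$. Define

$$
\pi_i(u;\beta)=\frac{\exp[\beta^{\mathsf T}x_i(u)]}{\sum_{j=1}^p\exp[\beta^{\mathsf T}x_j(u)]},\qquad \mu(u;\beta)=\sum_{i=1}^p\pi_i(u;\beta)x_i(u).
$$

Then $\lambda_i^*(u)=\pi_i(u;\beta^*)\lambda^{\mathrm{pl}}(u)$, where $\lambda^{\mathrm{pl}}=\sum_i\lambda_i^*$. On a window $W_n$, the log composite likelihood and its gradient are

$$
\ell_n(\beta)=\sum_{i=1}^p\sum_{u\in X_i\cap W_n}\log\pi_i(u;\beta),\qquad e_n(\beta)=\sum_{i=1}^p\sum_{u\in X_i\cap W_n}[x_i(u)-\mu(u;\beta)].
$$

The negative Hessian is $J_n(\beta)=\sum_{u\in X^{\mathrm{pl}}\cap W_n}H(u;\beta)$, where, suppressing arguments,

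$$
H=\sum_{i}\pi_ix_ix_i^{\mathsf T}-\mu\mu^{\mathsf T}=\sum_{i<j}\pi_i\pi_j(x_i-x_j)(x_i-x_j)^{\mathsf T}. \tag{3.1}
$$

In particular $\ell_n$ is concave. Since $\sum_i\lambda_i^*(x_i-\mu)=0$ at $\beta^*$, we have $\mathrm Ee_n(\beta^*)=0$. The sensitivity and covariance matrices are

$$
S_n=\mathrm EJ_n(\beta^*)=\int_{W_n}H(u;\beta^*)\lambda^{\mathrm{pl}}(u)\,\mathrm du,\qquad \Sigma_n=\mathrm{Var}\,e_n(\beta^*).
$$

A bar denotes division by $|W_n|$, as in $\bar e_n$, $\bar J_n$, $\bar S_n$ and $\bar\Sigma_n$. The estimator $\hat\beta_n$ is the solution of $e_n(\beta)=0$ when there is exactly one, and is defined arbitrarily otherwise.

## 4 Asymptotic properties

The conditions and their labels are those of Hessellund et al. (2019). The first four give consistency. Here $\lambda_{\min}$ denotes the smallest eigenvalue.

- **C1** The windows are bounded Borel sets with $W_1\subset W_2\subset\cdots$ and $|W_n|\to\infty$.
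- **C2** On $\bigcup_nW_n$, the entries of $z$, the $\lambda_i^*$ and the $g_{ij}$ are bounded in absolute value by some $K_1<\infty$.
- **C3** For some $K_2<\infty$ and all $i,j$, $\int_{\mathbb R^d}|g_{ij}(0,u)-1|\,\mathrm du<K_2$.
- **C4** For each $i<p$, $\liminf_n\lambda_{\min}\big[|W_n|^{-1}\int_{W_n}z(u)z(u)^{\mathsf T}\lambda_i^*(u)\pi_p(u;\beta^*)\,\mathrm du\big]>0$.

**Theorem 1.** *Assume C1–C4. With probability tending to one, $e_n(\beta)=0$ has exactly one solution. Moreover $\hat\beta_n-\beta^*=O_P(|W_n|^{-1/2})$ and*

$$
|W_n|^{1/2}\bar S_n(\hat\beta_n-\beta^*)=|W_n|^{-1/2}e_n(\beta^*)+o_P(1). \tag{4.1}
$$

Theorem 1 is proved in Section A.1. Three further conditions give normality.

- **N1** For some $\epsilon>0$, $\alpha^X_{2,\infty}(s)=O(s^{-d-\epsilon})$.
- **N2** For some integer $m>2d/\epsilon+2$ and some $C_g<\infty$, all $g_{i_1\cdots i_k}$ with $k\le m$ are bounded by $C_g$.
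- **N3** $\liminf_n\lambda_{\min}[\bar\Sigma_n]>0$.

**Theorem 2** (Hessellund et al., 2019). *Assume C1–C4 and N1–N3. Then*

$$
|W_n|^{1/2}\,\bar\Sigma_n^{-1/2}\bar S_n(\hat\beta_n-\beta^*)\xrightarrow{d}N(0,I_{(p-1)q}).
$$

Theorem 2 is proved in Section A.2.

**Remark 1.** Condition C1 allows very thin windows. For example, $\{u\in\mathbb R^2:1\le u_1\le n,\ 0\le u_2\le1/u_1\}$ has area $\log n$ but meets about $n$ unit squares. Lemma 1 is needed only for windows of this kind. If $W_n$ meets $O(|W_n|)$ lattice cubes, as expanding balls and cubes do, its intersections with these cubes already form a suitable partition.

## 5 Concluding remarks

The restriction on $m$ in N2 is equivalent to $(d+\epsilon)(1-2/m)>d$. The proof shows its meaning: covariances must decay faster than the volume of a neighbourhood grows. The proof also shows that C3 and isotropy can be omitted from Theorem 2, see Remark 2 in the Appendix.

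Lemma 2 does not use the multinomial model, and applies to any centred sum of a bounded function over the points of $X$. We have not considered the kernel estimation of pair correlation ratios, which is a separate result of Hessellund et al. (2019).

# Appendix

## A Proofs of consistency and asymptotic normality

For a bounded measurable real function $f$ on $W_n\times\{1,\dots,p\}$ and a Borel set $A\subseteq W_n$, put

$$
T_f(A)=\sum_{i=1}^p\sum_{u\in X_i\cap A}f(u,i)-\sum_{i=1}^p\int_Af(u,i)\lambda_i^*(u)\,\mathrm du.
$$

This variable is centred, $\mathcal F_A$-measurable and additive in $A$. The letter $C$ denotes constants that may change from line to line and never depend on $n$. The two lemmas used in Section A.2 are proved in Section B.

### A.1 Proof of Theorem 1

By (2.1), C2 and C3,

$$
\begin{aligned}
\mathrm{Var}\,T_f(W_n)&=\sum_i\int_{W_n}f(u,i)^2\lambda_i^*(u)\,\mathrm du\\
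&\quad+\sum_{i,j}\int_{W_n^2}f(u,i)f(v,j)\lambda_i^*(u)\lambda_j^*(v)[g_{ij}(u,v)-1]\,\mathrm du\,\mathrm dv\\
&\le\|f\|_\infty^2\,(pK_1+p^2K_1^2K_2)\,|W_n|.
\end{aligned} \tag{A.1}
$$

Apply this and Chebyshev's inequality to the entries of $x_i(u)-\mu(u;\beta^*)$, to the entries of $H(u;\beta^*)$, and to $f=1$. This gives

$$
\bar e_n(\beta^*)=O_P(|W_n|^{-1/2}),\qquad \bar J_n(\beta^*)-\bar S_n=o_P(1),\qquad N(W_n)=O_P(|W_n|).
$$

The gradients $\nabla_\beta\pi_i=\pi_i(x_i-\mu)$ are bounded by C2, so $H(u;\beta)$ is Lipschitz in $\beta$, uniformly in $u$. With $\rho_n=|W_n|^{-1/3}$ and the operator norm for matrices, it follows that

$$
\Delta_n:=\sup_{\|h\|\le\rho_n}\|\bar J_n(\beta^*+h)-\bar S_n\|\le\|\bar J_n(\beta^*)-\bar S_n\|+C\rho_n\frac{N(W_n)}{|W_n|}=o_P(1).
$$

Integrating along the segment from $\beta^*$ to $\beta^*+h$, we get

$$
\|\bar e_n(\beta^*+h)-\bar e_n(\beta^*)+\bar S_nh\|\le\Delta_n\|h\|,\qquad\|h\|\le\rho_n. \tag{A.2}
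$$

Keeping only the terms with $j=p$ in (3.1) bounds $\bar S_n$ from below by the block diagonal matrix whose blocks appear in C4. Hence $\lambda_{\min}[\bar S_n]\ge c$ for some $c>0$ and all large $n$.

Consider the event where $\Delta_n\le c/2$ and $\|\bar e_n(\beta^*)\|<c\rho_n/2$. Its probability tends to one. On this event, (A.2) gives

$$
h^{\mathsf T}\bar e_n(\beta^*+h)\le\rho_n\|\bar e_n(\beta^*)\|-c\rho_n^2/2<0,\qquad\|h\|=\rho_n.
$$

Thus the maximum of $\ell_n$ over the closed ball of radius $\rho_n$ about $\beta^*$ is attained at an interior point, which solves $e_n(\beta)=0$. By concavity the solutions form a convex set. This set is a single point, because $\lambda_{\min}[\bar J_n]\ge c/2$ throughout the ball.

Taking $h=\hat\beta_n-\beta^*$ in (A.2) yields $\|\bar S_nh-\bar e_n(\beta^*)\|\le\Delta_n\|h\|$. This implies first that $c\|h\|/2\le\|\bar e_n(\beta^*)\|$, so that $h=O_P(|W_n|^{-1/2})$, and then that (4.1) holds. $\square$

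### A.2 Proof of Theorem 2

By N3, the matrices $\bar\Sigma_n^{-1/2}$ are bounded for large $n$. Fix a unit vector $y$ and put

$$
T_n=y^{\mathsf T}\bar\Sigma_n^{-1/2}e_n(\beta^*),\qquad\sigma_n=|W_n|^{1/2}.
$$

By (4.1), Slutsky's lemma and the Cramér–Wold device, it suffices to show that $T_n/\sigma_n\xrightarrow{d}N(0,1)$. Note that $\mathrm ET_n^2=\sigma_n^2$. Also $T_n=T_{f_n}(W_n)$ for the functions

$$
f_n(u,i)=y^{\mathsf T}\bar\Sigma_n^{-1/2}[x_i(u)-\mu(u;\beta^*)],
$$

which are bounded uniformly over large $n$.

Let $\varphi_n(t)=\mathrm Ee^{\mathrm itT_n/\sigma_n}$. For fixed $n$ and $t$, define

$$
G(x)=\mathrm i\sigma_ne^{\mathrm itx/\sigma_n}+t\varphi_n(t)\,x,\qquad\text{so that}\qquad G'(x)=t\,[\varphi_n(t)-e^{\mathrm itx/\sigma_n}].
$$

Then $\mathrm EG'(T_n)=0$, $\|G'\|_\infty\le2|t|$ and $\|G''\|_\infty=t^2/\sigma_n$. Moreover,

$$
\mathrm E[T_nG(T_n)]=\sigma_n^2\,[\varphi_n'(t)+t\varphi_n(t)].
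$$

Lemma 2 therefore gives, for all large $n$, all $t$ and all $r\ge1$,

$$
|\varphi_n'(t)+t\varphi_n(t)|\le C\,\big(|t|\,r^{-\eta}+t^2r^{2a}/\sigma_n\big),
$$

where $C$ and the exponents $a,\eta>0$ do not depend on $n$, $t$ or $r$. Let $n\to\infty$ and then $r\to\infty$. This shows that the left side tends to zero uniformly on bounded intervals. Hence

$$
e^{t^2/2}\varphi_n(t)-1=\int_0^te^{s^2/2}[\varphi_n'(s)+s\varphi_n(s)]\,\mathrm ds\to0,
$$

and Lévy's continuity theorem completes the proof. $\square$

## B Auxiliary lemmas

We use twice that a bounded Borel set $A$ can be cut by parallel hyperplanes into at most $\max(1,\lceil|A|\rceil)$ pieces of volume at most one.

**Lemma 1.** *Let $a>d$. There is a constant $C$, depending only on $a$ and $d$, with the following property. Every bounded Borel set $W$ with $|W|\ge1$ has a partition into at most $C|W|$ non-empty Borel sets $E$, each satisfying*

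$$
|E|\le1\qquad\text{and}\qquad|\{v\in W:\operatorname{dist}(v,E)<s\}|\le Cs^a\quad\text{for all }s\ge1.
$$

*Proof.* Tile $\mathbb R^d$ by half-open unit lattice cubes $Q$, and put $\psi_A(v)=[1+\operatorname{dist}(v,A)]^{-a}$. Since $a>d$, there is an integer $L$ such that $\int_{\mathbb R^d}\psi_Q\le L$ for all $Q$ and $\sum_Q\psi_Q(v)\le L$ for all $v$. Give $Q$ the weight $\int_W\psi_Q$. Each weight is at most $L$, and the total weight is at most $L|W|$.

Collect the finitely many cubes meeting $W$ into groups, closing a group as soon as its weight reaches $L$. This produces at most $|W|+1$ groups, each of weight at most $2L$.

Let $D$ be the part of $W$ covered by one group. Then $\psi_D$ is at most the sum of the $\psi_Q$ over that group, so $\int_W\psi_D\le2L$. Consequently

$$
|D|\le2L,\qquad|\{v\in W:\operatorname{dist}(v,D)<s\}|\le2L(1+s)^a.
$$

Cut each $D$ into at most $2L$ pieces of volume at most one. The pieces inherit the second bound. $\square$

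For the next lemma, define

$$
\eta=\tfrac12\big[(d+\epsilon)(1-2/m)-d\big],\qquad a=d+\eta.
$$

Under N2 we have $\eta>0$. We also have $m\ge3$, since $m$ is an integer larger than 2.

**Lemma 2.** *Assume C2, N1 and N2. Let $W=W_n$ be a bounded window with $|W|\ge1$, let $\|f\|_\infty\le K$, and put $T=T_f(W)$. Let $G:\mathbb R\to\mathbb C$ have bounded continuous first and second derivatives, and suppose that $\mathrm EG'(T)=0$. Then for all $r\ge1$,*

$$
|\mathrm E[TG(T)]|\le C\,|W|\,\big(r^{-\eta}\|G'\|_\infty+r^{2a}\|G''\|_\infty\big),
$$

*where $C$ depends only on $K$, $d$, $p$ and the constants in C2, N1 and N2.*

*Proof.* We first record a moment bound and a covariance bound. For $A\subseteq W$ and $k\le m$, formula (2.1), C2 and N2 show that the $k$th factorial moment of $N(A)$ is at most $C|A|^k$. The $m$th moment is a fixed linear combination of these. Since $|T_f(A)|\le K[N(A)+\mathrm EN(A)]$, it follows that

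$$
\|T_f(A)\|_m\le C(1+|A|). \tag{B.1}
$$

Next, let $U$ be real and $\mathcal F_A$-measurable and let $V$ be $\mathcal F_B$-measurable, where $|A|\le2$ and $\operatorname{dist}(A,B)\ge s\ge1$. Since $a+\eta=(d+\epsilon)(1-2/m)$, inequality (2.2) and N1 give

$$
|\mathrm{Cov}(U,V)|\le Cs^{-a-\eta}\min\big\{\|U\|_m\|V\|_m,\ \|U\|_{m/2}\|V\|_\infty\big\}. \tag{B.2}
$$

Partition $W$ by Lemma 1. Then $T$ is the sum of the $T_f(E)$ over at most $C|W|$ cells $E$. It thus suffices to fix one cell, put $Y=T_f(E)$, and show that

$$
|\mathrm E[YG(T)]|\le C\big(r^{-\eta}\|G'\|_\infty+r^{2a}\|G''\|_\infty\big). \tag{B.3}
$$

For $s\ge1$, let

$$
B_s=\{v\in W:\operatorname{dist}(v,E)<s\},\qquad U_s=T_f(B_s),\qquad R_s=T-U_s=T_f(W\setminus B_s).
$$

By Lemma 1 and (B.1), $\|Y\|_m\le C$ and $\|U_s\|_m\le Cs^a$.

We have $G(T)=G(R_r)+U_r\int_0^1G'(T-xU_r)\,\mathrm dx$. Because $\mathrm EG'(T)=0$, the integral equals $G'(R_{2r})-\mathrm EG'(R_{2r})+\xi$, where

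$$
\xi=\int_0^1[G'(T-xU_r)-G'(R_{2r})]\,\mathrm dx+\mathrm E[G'(R_{2r})-G'(T)].
$$

Therefore

$$
\mathrm E[YG(T)]=\mathrm E[YG(R_r)]+\mathrm{Cov}\big(YU_r,G'(R_{2r})\big)+\mathrm E[YU_r\xi]. \tag{B.4}
$$

*First term.* Since $W$ is bounded, $R_s=0$ for large $s$. As $\mathrm EY=0$, telescoping gives

$$
\mathrm E[YG(R_r)]=\sum_{s=r,2r,4r,\dots}\mathrm{Cov}\big(Y,G(R_s)-G(R_{2s})\big).
$$

The difference $G(R_s)-G(R_{2s})$ is determined by the points in $W\setminus B_s$, which is at distance at least $s$ from $E$. Its modulus is at most $\|G'\|_\infty|U_{2s}-U_s|$, so its $L^m$ norm is at most $Cs^a\|G'\|_\infty$. By (B.2),

$$
|\mathrm E[YG(R_r)]|\le C\|G'\|_\infty\sum_{s=r,2r,4r,\dots}s^{-\eta}\le Cr^{-\eta}\|G'\|_\infty. \tag{B.5}
$$

*Second term.* Cut $B_r$ into at most $Cr^a$ pieces $F$ of volume at most one, so that $YU_r=\sum_FYT_f(F)$. Each product $YT_f(F)$ has $L^{m/2}$ norm at most $C$, by (B.1) and the Cauchy–Schwarz inequality. It is determined by the points in $E\cup F$, a set of volume at most two at distance at least $r$ from $W\setminus B_{2r}$. By (B.2),

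$$
\big|\mathrm{Cov}\big(YU_r,G'(R_{2r})\big)\big|\le Cr^a\,r^{-a-\eta}\|G'\|_\infty=Cr^{-\eta}\|G'\|_\infty.
$$

*Third term.* We have $|\xi|\le\|G''\|_\infty(|U_r|+|U_{2r}|+\mathrm E|U_{2r}|)$. Since $m\ge3$, Hölder's inequality gives

$$
|\mathrm E[YU_r\xi]|\le\|Y\|_3\|U_r\|_3\|\xi\|_3\le Cr^{2a}\|G''\|_\infty.
$$

Inserting the three bounds in (B.4) proves (B.3). $\square$

**Remark 2.** The proof of (B.5) does not use $\mathrm EG'(T)=0$. With $G(x)=x$ and $r=1$ it gives $|\mathrm E[YR_1]|\le C$, and (B.1) gives $|\mathrm E[YU_1]|\le C$. Summing over the cells shows that $\mathrm{Var}\,T_f(W)\le C|W|$ under C2, N1 and N2. This can replace (A.1), which is the only place where C3 and isotropy were used.

## References

M. Austern and P. Orbanz. Limit theorems for distributions invariant under groups of transformations. *Annals of Statistics*, 50:1960–1991, 2022. arXiv:1806.10661.

C. A. N. Biscio, A. Poinas, and R. Waagepetersen. A note on gaps in proofs of central limit theorems. *Statistics & Probability Letters*, 135:7–10, 2018.

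C. A. N. Biscio and R. Waagepetersen. A general central limit theorem and a subsampling variance estimator for $\alpha$-mixing point processes. *Scandinavian Journal of Statistics*, 46:1168–1190, 2019.

E. Bolthausen. On the central limit theorem for stationary mixing random fields. *Annals of Probability*, 10:1047–1050, 1982.

Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and its Applications*, 13:691–696, 1968.

J. Dedecker. A central limit theorem for stationary random fields. *Probability Theory and Related Fields*, 110:397–426, 1998.

P. J. Diggle and B. S. Rowlingson. A conditional approach to point process modelling of elevated risk. *Journal of the Royal Statistical Society, Series A*, 157:433–440, 1994.

P. Doukhan. *Mixing: Properties and Examples*. Lecture Notes in Statistics 85. Springer, 1994.

K. B. Hessellund, G. Xu, Y. Guan, and R. Waagepetersen. Semi-parametric multinomial logistic regression for multivariate point pattern data. Centre for Stochastic Geometry and Advanced Bioimaging, Research Report No. 10, 2019. Journal version: *Journal of the American Statistical Association*, 117:1500–1515, 2022. Our numbering follows the report.

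N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

A. Jalilian, A. Poinas, G. Xu, and R. Waagepetersen. A central limit theorem for a sequence of conditionally centered random fields. arXiv:2301.08942, 2023.

C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, volume 2, pages 583–602, 1972.

A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and its Applications*, 25:790–809, 1980.

R. Waagepetersen and Y. Guan. Two-step estimation for inhomogeneous spatial point processes. *Journal of the Royal Statistical Society, Series B*, 71:685–702, 2009.
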